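# Sharp Bounds Between Two Rényi Divergences from a Nonuniform Classical or Quantum Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp bounds between two Rényi entropies on a finite set compare two Rényi divergences from the uniform distribution. This study removes both uniformity and commutativity. For every reference distribution with full support and all orders $0<\alpha<\beta\le\infty$, we determine the exact set of values of the divergence of order $\beta$ at a fixed divergence of order $\alpha$. For an invertible quantum reference state in finite dimension, we give an upper and a lower bound that depend only on its spectrum. Both hold at all such orders for the geometric, log-Euclidean and hockey-stick Rényi divergences. If the reference is not maximally mixed, the Petz divergence obeys the upper bound exactly when $\alpha+\beta\le1$ and the lower bound exactly when $\alpha+\beta\ge1$. The sandwiched divergence then always obeys the lower bound, and obeys the upper bound exactly when $\beta=\infty$. Each valid bound is attained at every level among references majorized by the given spectrum. As an application, we find the largest Hoeffding and strong converse exponents at a fixed relative entropy lying in explicit intervals.

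## I. Introduction

Let $\Delta_n$ be the set of probability vectors on $[n]=\{1,\dots,n\}$, where $n\ge2$. Fix a reference $\mathbf q\in\Delta_n$ with
$$0<\lambda:=q_1\le q_2\le\dots\le q_n .$$
The Rényi divergence of $\mathbf p\in\Delta_n$ from $\mathbf q$ is
$$D_\gamma(\mathbf p\|\mathbf q)=\frac1{\gamma-1}\ln\sum_{i=1}^n q_i\Big(\frac{p_i}{q_i}\Big)^\gamma,\qquad \gamma>0 .$$
Throughout, the orders $1$ and $\infty$ are defined by limits. The divergence is continuous and nondecreasing in $\gamma$. For $\gamma\ne1$, it is a monotone function of the $\mathbf q$-weighted $\ell_\gamma$-norm of $(p_i/q_i)$. For uniform $\mathbf q$, it equals $\ln n-H_\gamma(\mathbf p)$, where $H_\gamma$ is the Rényi entropy.

Sakai and Iwata [1, Theorems 1 and 2] showed that, when one Rényi entropy is fixed, any other is extremized by vectors of the forms
$$\mathbf v_n=(1-(n-1)x,x,\dots,x),\qquad \mathbf w_n=(x,\dots,x,1-kx,0,\dots,0),$$
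where $\mathbf w_n$ has $k=\lfloor1/x\rfloor$ entries $x$. The uniform case is also understood for more than two orders, through the work of Ursell [2], Harremoës [3], and Acevedo, Blekherman, Debus and Riener [4]. Weighted power sums with consecutive integer exponents were studied by Arnold, Givental and Kostov; see the account in [4]. When both distributions may vary, Harremoës and Vajda [5] described the joint range of two $f$-divergences.

For a fixed nonuniform reference, Diaconis and Saloff-Coste [6] found the best linear inequality between $D_1$ and $1-e^{-D_{1/2}}$. Its constant depends only on $\lambda$, and it has a quantum version [7]. We are not aware of an earlier determination of the full trade-off between two arbitrary orders for such a reference.

We now define the extremal curves. Fix $0<\alpha<\beta\le\infty$. For nonempty $S\subseteq[n]$, let $q(S)=\sum_{i\in S}q_i$, and let $\mathbf q_S$ be $\mathbf q$ conditioned on $S$. If $S\subsetneq T$, $a=q(S)$ and $b=q(T)$, then the divergence of $t\mathbf q_S+(1-t)\mathbf q_T$ from $\mathbf q$ is
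$$d_\gamma(a,b,t)=\frac1{\gamma-1}\ln\Big[a\Big(\frac ta+\frac{1-t}b\Big)^\gamma+(b-a)\Big(\frac{1-t}b\Big)^\gamma\Big].\tag{1}$$
For any real $0<a<b\le1$, define $\Phi_{a,b}$ on $[-\ln b,-\ln a]$ by
$$\Phi_{a,b}\big(d_\alpha(a,b,t)\big)=d_\beta(a,b,t),\qquad 0\le t\le1 .$$

Let $L_k$ and $U_k$ be the sums of the $k$ smallest and the $k$ largest entries of $\mathbf q$, with $L_0=U_0=0$. Note that
$$L_{k+1}-\lambda=q_2+\dots+q_{k+1}\le U_k .$$
For $1\le k\le n-1$, we say that $d$ lies in the *$k$th gap* if $U_k<e^{-d}<L_{k+1}$. The gaps are disjoint, and the last one is $(0,-\ln(1-\lambda))$. Every other $d\in[0,-\ln\lambda]$ satisfies $L_k\le e^{-d}\le U_k$ for some $k\ge1$. On $[0,-\ln\lambda]$, put
$$V(d)=\Phi_{\lambda,1}(d),\qquad 
W(d)=\begin{cases}\min\{\Phi_{U_k,\,U_k+\lambda}(d),\ \Phi_{L_{k+1}-\lambda,\,L_{k+1}}(d)\}&\text{in the $k$th gap},\\ d&\text{outside the gaps}.\end{cases}\tag{2}$$
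For uniform $\mathbf q$, these are the curves traced by $\mathbf v_n$ and $\mathbf w_n$.

In this study, Theorem 1 of Section II gives the exact joint range of $D_\alpha$ and $D_\beta$ for every such $\mathbf q$. Theorem 2 of Section III, the main result, decides when
$$W\big(\mathbb D_\alpha(\rho\|\sigma)\big)\le\mathbb D_\beta(\rho\|\sigma)\le V\big(\mathbb D_\alpha(\rho\|\sigma)\big)$$
holds for all quantum states $\rho$, where $\sigma$ has spectrum $\mathbf q$ and $\mathbb D$ is one of five quantum Rényi divergences. For nonuniform $\mathbf q$, the answer is as follows.

| Divergence | Lower bound $W$ | Upper bound $V$ |
|---|---|---|
| geometric, log-Euclidean, hockey-stick | always | always |
| Petz | iff $\alpha+\beta\ge1$ | iff $\alpha+\beta\le1$ |
| sandwiched | always | iff $\beta=\infty$ |

Commuting states attain $V$ at every level and $W$ in the gaps. Outside the gaps, $W$ is attained if the spectrum of the reference may be any vector majorized by $\mathbf q$. For uniform $\mathbf q$, both theorems give back the bounds of [1]. Section IV applies Theorem 2 to hypothesis testing.

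The quantum proofs use the tracial joint spectral measure of Heinävaara [8], which Schmitt [9] has applied to relative entropies. The main additional ingredient is a formula for the mass of a half-plane under this measure. It yields the spectral constraints that define $W$.

## II. Extremality of Rényi Divergence from a Nonuniform Distribution

A *profile* is a bounded nonincreasing function $g:(0,1)\to[0,\infty)$ with $\int g=1$. Put $D_\gamma(g)=\frac1{\gamma-1}\ln\int g^\gamma$. Placing the ratios $p_i/q_i$ in decreasing order on intervals of lengths $q_i$ gives a profile with the same divergences as $(\mathbf p,\mathbf q)$. The profile belonging to (1) is
$$g_{a,b,t}=\frac ta\mathbf 1_{(0,a)}+\frac{1-t}b\mathbf 1_{(0,b)} .$$

For finite $\gamma$, define $f_\gamma$ on $[0,\infty)$ by $f_\gamma''(x)=x^{\gamma-2}$ and $f_\gamma(1)=f_\gamma'(1)=0$. Then $D_\gamma(g)$ is a strictly increasing function of $\int f_\gamma(g)$. Taylor's formula gives
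$$\int f_\gamma(g)=\int_0^\infty y^{\gamma-2}\Big[\int(g-y)_+-(1-y)_+\Big]dy .\tag{3}$$

**Lemma 1.** *The functions $\Phi_{a,b}$, $V$ and $W$ are increasing homeomorphisms of their domains onto themselves. They are jointly continuous in $(\alpha,\beta,d)$, including at $\beta=\infty$.*

*Proof of Lemma 1.* For finite $\gamma$, the function $t\mapsto\int f_\gamma(g_{a,b,t})$ is strictly convex and has derivative zero at $t=0$. Hence $d_\gamma(a,b,t)$ increases strictly from $-\ln b$ to $-\ln a$. This is also clear for $\gamma=\infty$.

The function $d_\gamma(a,b,t)$ is separately continuous in $\gamma$ and $t$, and monotone in $t$. It is therefore jointly continuous, and so is its inverse in $t$. This settles $\Phi_{a,b}$ and $V$.

Finally, $\Phi_{a,b}(d)\ge d$, with equality at both ends of the domain. At each end of a gap, one of the two functions in (2) thus equals $d$, and so does their minimum. This settles $W$. ∎

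The next lemma is an instance of the sign-change method of Karlin and Novikoff [10].

**Lemma 2.** *Let $g,h$ be profiles with $D_\alpha(g)=D_\alpha(h)$. Suppose that for some $0\le x_1\le x_2\le1$ we have $g\le h$ a.e. on $(x_1,x_2)$ and $g\ge h$ a.e. elsewhere. Then $D_\beta(g)\ge D_\beta(h)$.*

*Proof of Lemma 2.* We may assume that $\beta<\infty$. Let $\delta(y)=|\{g>y\}|-|\{h>y\}|$, and let $J_y$ be the open interval between these two measures. If $\delta(y)<0$, then $g<h$ on $J_y$, so $J_y\subseteq(x_1,x_2)$. If $\delta(y)>0$, then $g>h$ on $J_y$, so $J_y$ misses $(x_1,x_2)$. Both measures are nonincreasing in $y$. Hence $\delta$ cannot be positive between two points where it is negative.

It follows that
$$K(y)=\int(g-y)_+-\int(h-y)_+=\int_y^\infty\delta$$
is successively nonincreasing, nondecreasing and nonincreasing. It vanishes at $0$ and for large $y$. By (3), $\int y^{\alpha-2}K\,dy=0$. So there is $y_0\in(0,\infty)$ with $K\le0$ before $y_0$ and $K\ge0$ after it. Then
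$$\int f_\beta(g)-\int f_\beta(h)=\int_0^\infty\big(y^{\beta-\alpha}-y_0^{\beta-\alpha}\big)\,y^{\alpha-2}K(y)\,dy\ge0 .\qquad∎$$

**Lemma 3.** *Let $g$ be a profile, $d=D_\alpha(g)$, and $0<a<b\le1$.*

*(a) If $g$ is constant on $(0,a)$, then $d\le-\ln a$ and $D_\beta(g)\le\Phi_{a,1}(d)$.*

*(b) If $g$ is constant on $(a,b)$ and $a\le e^{-d}\le b$, then $D_\beta(g)\ge\Phi_{a,b}(d)$.*

*Proof of Lemma 3.* In (a), $g\le1/a$, so $d\le-\ln a$. Choose $v=g_{a,1,t}$ with $D_\alpha(v)=d$. Then $v-g$ is constant on $(0,a)$ and nondecreasing on $(a,1)$, so Lemma 2 applies to $(v,g)$.

In (b), choose $w=g_{a,b,t}$ with $D_\alpha(w)=d$. Then $g-w$ is nonincreasing on $(0,a)$, constant on $(a,b)$, and nonnegative on $(b,1)$. So Lemma 2 applies to $(g,w)$. ∎

**Theorem 1.** *Let $0<\alpha<\beta\le\infty$ and $0<d\le-\ln\lambda$. Write $\lambda_S=\min_{i\in S}q_i$. Then*
$$\{D_\beta(\mathbf p\|\mathbf q):\ \mathbf p\in\Delta_n,\ D_\alpha(\mathbf p\|\mathbf q)=d\}=\bigcup_{(S,j)}\big[\Phi_{q(S),\,q(S)+q_j}(d),\ \Phi_{\lambda_S,1}(d)\big].\tag{4}$$
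*The union is over nonempty $S\subset[n]$ and $j\in[n]\setminus S$ with $q(S)\le e^{-d}\le q(S)+q_j$. The largest element is $V(d)$, attained by a mixture of $\mathbf q$ and $\mathbf q_{\{1\}}$.*

*Proof of Theorem 1.* Let $D_\alpha(\mathbf p\|\mathbf q)=d$, and order the indices by decreasing $p_i/q_i$. By Lemma 3(a), the first index has mass at most $e^{-d}$. Hence some initial segment $S$ and the next index $j$ form a pair in the union. The profile is constant on $(0,\lambda_S)$ and on $(q(S),q(S)+q_j)$. Lemma 3 places $D_\beta$ in the corresponding interval. The profile is also constant on $(0,\lambda)$, so $D_\beta\le V(d)$, and the stated mixture attains this value by (1).

Conversely, fix $(S,j)$ and choose $i\in S$ with $q_i=\lambda_S$. Start at the mixture of $\mathbf q_S$ and $\mathbf q_{S\cup\{j\}}$ with $D_\alpha=d$. Move linearly to $\mathbf q_S$ and then to $\mathbf q_{\{i\}}$. We have $D_\alpha\ge d$ on the first segment by Lemma 1, and on the second because the support lies in $S$.

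By strict convexity of $f_\alpha$, the divergence $D_\alpha$ increases strictly along each ray from $\mathbf q$. We can therefore project the path continuously along these rays onto the set $\{D_\alpha=d\}$. At the ends of the projected path, $D_\beta$ equals the two endpoints of the interval in (4). The intermediate value theorem completes the proof. ∎

For uniform $\mathbf q$, the set (4) is the single interval $[W(d),V(d)]$. Substituting $D_\gamma=\ln n-H_\gamma$ gives [1, Theorem 2], and inverting $V$ and $W$ covers the case where the larger order is fixed.

**Remark 1.** The range need not be an interval when $\mathbf q$ is nonuniform. For $\mathbf q=(\frac16,\frac13,\frac12)$ and $D_2=\ln3$, formula (4) gives
$$e^{D_\infty}\in\{3\}\cup[4,\,1+\sqrt{10}\,].$$
The minimization over subsets is also intrinsic. We have $D_\alpha=D_\beta$ only at the vectors $\mathbf q_S$, so the minimum of (4) equals $d$ exactly when $e^{-d}$ is a subset sum of $\mathbf q$. For rational $\mathbf q$ and $e^{-d}$, deciding this is the NP-complete subset sum problem.

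## III. Bounds on Quantum Rényi Divergences for Two Distinct Orders

Let $\rho$ and $\sigma$ be states on $\mathbb C^n$. We write $\sigma\prec\mathbf q$ if the spectrum of $\sigma$ is majorized by $\mathbf q$. Equivalently, $L_k\le\operatorname{Tr}P\sigma\le U_k$ for every $k$ and every orthogonal projection $P$ of rank $k$. In particular, $\sigma\ge\lambda I$. We assume $\sigma\prec\mathbf q$ throughout this section.

We consider $\mathbb D_\gamma(\rho\|\sigma)=\frac1{\gamma-1}\ln Q_\gamma$ for the following choices.

| Divergence | $Q_\gamma$ |
|---|---|
| Petz $\bar D_\gamma$ [11] | $\operatorname{Tr}\rho^\gamma\sigma^{1-\gamma}$ |
| sandwiched $\tilde D_\gamma$ [12], [13] | $\operatorname{Tr}\big(\sigma^{\frac{1-\gamma}{2\gamma}}\rho\,\sigma^{\frac{1-\gamma}{2\gamma}}\big)^\gamma$ |
| geometric [14] | $\operatorname{Tr}\sigma(\sigma^{-1/2}\rho\,\sigma^{-1/2})^\gamma$ |
| log-Euclidean [15] | $\operatorname{Tr}\exp(\gamma\ln\rho+(1-\gamma)\ln\sigma)$ |
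| hockey-stick [16] | $1+\gamma(\gamma-1)\int_0^\infty y^{\gamma-2}[\operatorname{Tr}(\rho-y\sigma)_+-(1-y)_+]\,dy$ |

For singular $\rho$, the log-Euclidean $Q_\gamma$ is the limit along $(1-\varepsilon)\rho+\varepsilon I/n$. All five divergences are classical on commuting pairs. We use these formulas for all positive orders, whether or not data processing holds.

We first describe a class of profiles that obey both bounds.

**Definition 1.** A bounded nonincreasing $h:(0,1)\to[0,\infty)$ is *admissible* if, for each $k=0,\dots,n-1$, it is constant on $(a_k,a_k+\lambda)$ for some $a_k\in[L_{k+1}-\lambda,U_k]$.

The $k$th condition holds whenever $h$ is constant on an interval $(a,b)$ with
$$a\le U_k,\qquad b\ge L_{k+1},\qquad b-a\ge\lambda .\tag{5}$$
Indeed, take $a_k=\max\{a,L_{k+1}-\lambda\}$. Positive powers of admissible functions are admissible, and admissible profiles are bounded by $1/\lambda$. By Helly's selection theorem, a uniformly bounded sequence of admissible functions has a subsequence converging pointwise to an admissible function.

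**Lemma 4.** *Let $0<c\le a'\le a''\le1-c$ and $a''<e^{-d}<a'+c$. Then $a\mapsto\Phi_{a,a+c}(d)$ attains its minimum over $[a',a'']$ at an endpoint.*

*Proof of Lemma 4.* By Lemma 1, we may assume that $1,\alpha,\beta$ are distinct and finite. The profile $g_{a,a+c,t}$ with $D_\alpha=d$ has two positive values $e^\eta>e^\tau$. They are uniquely determined by
$$ae^\eta+ce^\tau=1,\qquad ae^{\alpha\eta}+ce^{\alpha\tau}=e^{(\alpha-1)d}.$$
The Jacobian in $(\eta,\tau)$ is nonzero, so $\eta$ and $\tau$ are smooth in $a$. Dots denote derivatives in $a$.

Suppose that there is an interior minimum at $a_*$. For $f$ in $\mathcal E=\operatorname{span}\{e^x,e^{\alpha x},e^{\beta x}\}$, put $I_f(a)=af(\eta)+cf(\tau)$. Every $I_f$ is stationary at $a_*$, so at that point
$$f(\eta)+af'(\eta)\dot\eta+cf'(\tau)\dot\tau=0\qquad(f\in\mathcal E).\tag{6}$$
Choosing $f(\eta)=1$ and $f'(\eta)=0$ shows that $\dot\tau\ne0$.

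Let $\phi(x)$ be the second divided difference of $\gamma\mapsto e^{\gamma(x-\eta(a_*))}$ at $1,\alpha,\beta$. Its coefficient of $e^{\beta x}$ has the sign of $\beta-1$. Hence $I_\phi$ is an increasing function of $\Phi_{a,a+c}(d)$ and has a minimum at $a_*$. There $\phi(\eta)=\phi'(\eta)=0$ and $\phi''(\eta)=1$. Put $\kappa=\phi''(\tau)$. Taking $f=\phi$ and $f=\phi'$ in (6) gives $\phi'(\tau)=0$ and $a\dot\eta+c\kappa\dot\tau=0$. Therefore
$$\ddot I_\phi=a\dot\eta^2+c\kappa\dot\tau^2=c\kappa\dot\tau^2\Big(1+\frac{c\kappa}a\Big).\tag{7}$$

Let $\delta=\eta-\tau>0$. The function $\phi'(\eta+x)$ lies in $\mathcal E$ and vanishes at $0$ and $-\delta$. It is thus a multiple of the determinant $M(x)$ with rows $(1,e^{-\gamma\delta},e^{\gamma x})$, $\gamma\in\{1,\alpha,\beta\}$. Writing $E(\gamma)=e^{-\gamma\delta}$ and using brackets for divided differences, we get
$$\kappa=\frac{M'(-\delta)}{M'(0)}=-\frac{E[1+\alpha,\ \alpha+\beta,\ \beta+1]}{E[1,\alpha,\beta]} .$$
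The function $E''$ is positive and strictly decreasing. By the Hermite–Genocchi formula, the divided difference is positive and strictly decreasing in each node. Thus $-1<\kappa<0$. Since $c\le a$, (7) is negative, a contradiction. ∎

**Lemma 5.** *Every admissible profile satisfies $W(D_\alpha(g))\le D_\beta(g)\le V(D_\alpha(g))$.*

*Proof of Lemma 5.* Since $a_0=0$, the upper bound is Lemma 3(a). Outside the gaps, the lower bound is monotonicity in the order. If $d=D_\alpha(g)$ lies in the $k$th gap, then $a_k<e^{-d}<a_k+\lambda$. Lemma 3(b) gives $D_\beta(g)\ge\Phi_{a_k,a_k+\lambda}(d)$. Now apply Lemma 4 with $c=\lambda$, $a'=L_{k+1}-\lambda$ and $a''=U_k$. ∎

We next construct admissible functions from matrices. Let $n_+(X)$ be the number of positive eigenvalues of $X$. For invertible Hermitian $n\times n$ matrices $X,Y$, put
$$N(X,Y)=\frac12\Big(n_+(X)+n_+(Y)-\frac1\pi\sum_{j=1}^n|\arg\zeta_j|\Big),$$
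where the $\zeta_j$ are the eigenvalues of $X^{-1}Y$ and $|\arg\zeta_j|\in[0,\pi]$. This function is continuous, and it is unchanged if either argument is multiplied by a positive number. Holomorphic functions similar to the one in the next proof are used for related trace representations in [17], [18].

**Lemma 6.** *We have*
$$\big(n_+(X)+n_+(Y)-n\big)_+\le N(X,Y)\le\min\{n_+(X),n_+(Y)\}.\tag{8}$$
*Moreover, let $B>0$, let $C$ be Hermitian with eigenvalues $c_j$, and let $u>0$ differ from every $c_j$. Then*
$$\int_0^\infty N(yB-uI,\ C-yB)\,\frac{dy}y=\sum_{c_j>u}\ln\frac{c_j}u .\tag{9}$$

*Proof of Lemma 6.* As $t$ runs from $0$ to $\infty$, the number $n_+(Y+tX)$ changes from $n_+(Y)$ to $n_+(X)$. Its change at $t$ is at most $\dim\ker(Y+tX)$. Hence at least $|n_+(X)-n_+(Y)|$ of the $\zeta_j$ are negative. Replacing $X$ by $-X$ shows that at least $|n-n_+(X)-n_+(Y)|$ of them are positive. These two facts give (8).

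Write $N_y=N(yB-uI,C-yB)$, which is defined for all but finitely many real $y$. By (8), it vanishes outside a compact subset of $(0,\infty)$. For $\operatorname{Im}z>0$, put
$$T(z)=(zB-uI)^{-1}(C-zB).$$
If $T(z)v=\zeta v$ and $\|v\|=1$, then $(C-uI)v=(1+\zeta)(zB-uI)v$. Consequently
$$(1+\zeta)\big(z\langle v,Bv\rangle-u\big)\in\mathbb R .\tag{10}$$
A real $\zeta$ would have to be $-1$, which gives $Cv=uv$. So $T(z)$ has no real eigenvalue, and the number of its eigenvalues $\zeta_j$ in the lower half-plane is constant. With the principal logarithm,
$$F(z)=\sum_{\operatorname{Im}\zeta_j<0}\log(-\zeta_j)$$
is therefore holomorphic, and $0\le\operatorname{Im}F\le n\pi$. As $|z|\to\infty$, we have $T(z)\to-I$ and $F(z)\to0$.

Up to an additive constant, $\operatorname{Im}F=\frac12\sum_j(\arg\zeta_j-|\arg\zeta_j|)$. The sum $\sum_j\arg\zeta_j$ is a continuous argument of
$$\det T(z)=(-1)^n\prod_j\frac{z-\mu_j}{z-u/b_j},$$
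where $\mu_j$ and $b_j$ are the eigenvalues of $B^{-1}C$ and $B$. As $z$ tends to a real $y$ at which $N_y$ is defined, this argument tends to $\pi n_+(C-yB)+\pi n_+(yB-uI)$ plus a constant. Hence $\operatorname{Im}F(z)\to\pi N_y$ plus a constant. The last constant is zero, as $y\to\infty$ shows.

A bounded harmonic function is the Poisson integral of its boundary values. Together with $F(\infty)=0$, this gives
$$F(z)=\int_0^\infty\frac{N_y}{y-z}\,dy .$$
Finally, take $z=i\varepsilon$. By (10), $\operatorname{Im}\zeta_j<0$ exactly when $\operatorname{Re}\zeta_j<-1$. Since $T(i\varepsilon)\to-C/u$ as $\varepsilon\downarrow0$, we obtain (9). ∎

We use the following case of Heinävaara's theorem [8, Theorem 1.4 of the arXiv version, with $f(t)=t_+^p$]. For Hermitian $A,B$, there is a positive measure $\mu$ on $\mathbb R^2$ such that, for all $p>0$ and all real $x,y$,
$$\operatorname{Tr}(xA+yB)_+^p=p(p+1)\int(xa+yb)_+^p\,d\mu(a,b).\tag{11}$$
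Integration of $\mu$ along rays, used below, also appears in [19].

**Lemma 7.** *Let $p>0$, $B=\sigma^{1/p}$ and $A\ge0$. There is an admissible function $h$ such that*
$$\operatorname{Tr}(xA+yB)_+^p=\int_0^1(xh+y)_+^p\qquad(x,y\in\mathbb R).\tag{12}$$
*Moreover, $\int h^p=\operatorname{Tr}A^p$ and $\int h=\operatorname{Tr}AB^{p-1}$. If $p>1$, then also $\int h^{p-1}=\operatorname{Tr}A^{p-1}B$.*

*Proof of Lemma 7.* The last three identities follow from (12) by evaluating at $(1,0)$, differentiating in $x$ at $(0,1)$, and differentiating in $y$ at $(1,0)$.

Let $m_1\ge\dots\ge m_n\ge0$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$, and assume first that they are distinct. Taking $(x,y)=(0,-1)$, $(1,-m_1)$ and $(-1,m_n)$ in (11) shows that $b\ge0$ and $m_nb\le a\le m_1b$ hold $\mu$-a.e. Let $\nu$ be the image of $p(p+1)b^p\,d\mu$ on $\{b>0\}$ under the map $a/b$. It is a measure on $[m_n,m_1]$ of mass $\operatorname{Tr}B^p=1$. The nonincreasing function $h$ with distribution $\nu$ satisfies (12). It remains to prove that $h$ is admissible.

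For $x\notin\{m_1,\dots,m_n\}$, put
$$G(x)=\int_0^\infty ps^{p-1}N(B-sI,\ A-xB)\,ds .$$
By (8), $G$ is bounded, continuous on its domain, and zero for $x>m_1$. Apply (9) with $C=A-tB$, multiply by $p^2u^{p-1}$, and integrate over $u>0$. Using $\int_0^cp^2u^{p-1}\ln(c/u)\,du=c^p$ and substituting $u=ys$, we get
$$\operatorname{Tr}(A-tB)_+^p=\int_t^\infty p(x-t)^{p-1}G(x)\,dx\qquad(t\in\mathbb R).$$
By (12), the same identity holds with $\nu((x,\infty))$ in place of $G(x)$. Multiplying by $e^{\xi t}$, $\xi>0$, and integrating over $t$ shows that these two functions have the same two-sided Laplace transform. Hence
$$\nu((x,\infty))=G(x)\qquad(x\notin\{m_1,\dots,m_n\}).\tag{13}$$

Suppose that exactly $k$ of the $m_j$ exceed $x$, so that $n_+(A-xB)=k$. Integrating (8) against $ps^{p-1}ds$ places $G(x)$ between the sums of the $k$ smallest and the $k$ largest eigenvalues of $B^p=\sigma$. Thus
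$$L_k\le G(x)\le U_k .\tag{14}$$

We next bound the jump of $G$ at $m=m_{k+1}$. Let the unit vector $v$ span $\ker(A-mB)$. Take $s$ outside the spectrum of $B$ with $s\ne\langle v,Bv\rangle$. Then zero is an algebraically simple eigenvalue of $(B-sI)^{-1}(A-mB)$. Otherwise $(A-mB)w=(B-sI)v$ for some $w$, which forces $\langle v,(B-sI)v\rangle=0$.

The characteristic polynomial of $(B-sI)^{-1}(A-xB)$ has real coefficients, so this eigenvalue stays real for $x$ near $m$. Its contribution to $\frac1\pi\sum|\arg\zeta_j|$ is $0$ or $1$, and the other contributions are continuous at $m$. Since $n_+(A-xB)$ drops by one at $m$, the integrand $N$ has no upward jump there. For $s<\lambda^{1/p}$, (8) gives $N=n_+(A-xB)$, which drops by exactly one. Fatou's lemma now yields
$$G(m-)-G(m+)\ge\int_0^{\lambda^{1/p}}ps^{p-1}ds=\lambda .$$
By (13), $h$ is constant on $(G(m+),G(m-))$. By (14), this interval satisfies (5). So $h$ is admissible.

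For general $A$, approximate by positive matrices with distinct $m_j$, and use Helly's theorem and bounded convergence in (12). ∎

The next three lemmas compare each quantum divergence with an admissible profile. In the log-Euclidean case, the existence of a classical representation is Stahl's theorem [20]; what we need in addition is admissibility.

**Lemma 8.** *For each of the geometric, log-Euclidean and hockey-stick divergences, there is an admissible profile $g$ with $\mathbb D_\gamma(\rho\|\sigma)=D_\gamma(g)$ for all $\gamma\in(0,\infty]$.*

*Proof of Lemma 8.* For the geometric divergence, let $e_j$ be orthonormal eigenvectors of $\sigma^{-1/2}\rho\,\sigma^{-1/2}$. Place the eigenvalues in decreasing order on intervals of lengths $\langle e_j,\sigma e_j\rangle$. The $(k+1)$st interval satisfies (5) because $\sigma\prec\mathbf q$.

For the hockey-stick divergence, use Lemma 7 with $p=1$ and $A=\rho$, together with (3).

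For the log-Euclidean divergence, first let $\rho\ge rI$ with $r>0$. Apply Lemma 7 with $p=1/\theta$ and $A=\rho^\theta$, and put $g_\theta=h^{1/\theta}$. This is an admissible profile. Since $A\ge r^\theta B$, (12) gives $r\le g_\theta\le1/\lambda$. Also
$$\operatorname{Tr}\big(\gamma\rho^\theta+(1-\gamma)\sigma^\theta\big)_+^{1/\theta}=\int\big(\gamma g_\theta^\theta+1-\gamma\big)_+^{1/\theta}.$$
Let $\theta\downarrow0$ along a sequence on which $g_\theta$ converges to an admissible profile $g$. The matrix in parentheses is $I+\theta(\gamma\ln\rho+(1-\gamma)\ln\sigma)+O(\theta^2)$, so the two sides tend to $Q_\gamma$ and $\int g^\gamma$. A second use of Helly's theorem covers singular $\rho$. ∎

**Lemma 9.** *Let $1/2<\theta<\infty$ and $\theta\ne1$. There is an admissible profile $g$ such that*
$$\bar D_\gamma(\rho\|\sigma)\le D_\gamma(g)\qquad\text{for all $\gamma>0$ with }1-\theta\le\gamma\le\theta .$$
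*Equality holds at $\gamma=\theta$ and, if $\theta<1$, at $\gamma=1-\theta$.*

*Proof of Lemma 9.* Apply Lemma 7 with $p=1/\theta<2$, $A=\rho^\theta$ and $B=\sigma^\theta$, and put $g=h^p$. Its three identities give $\int g=1$ and the two equalities.

Let $(\rho_i,e_i)$ and $(\sigma_j,e_j')$ be the eigenpairs of $\rho$ and $\sigma$, and put $w_{ij}=|\langle e_i,e_j'\rangle|^2$. Following Nussbaum and Szkoła [21], let $R$ take the value $\rho_i/\sigma_j$ with probability $w_{ij}\sigma_j$. Then $\mathbb ER=1$ and $\mathbb ER^\gamma=\operatorname{Tr}\rho^\gamma\sigma^{1-\gamma}$.

For $t>0$, consider two measures on $(0,\infty)$. The first counts the eigenvalues of $A+tB$, and the second has mass $w_{ij}$ at $\rho_i^\theta+t\sigma_j^\theta$. They have the same total mass and the same first moment. The Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ for Hermitian $X,Y$ [22] shows that the Laplace transform of the first is at most that of the second.

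The function $\psi(x)=x^p/(p(p-1))$ satisfies
$$\psi''(x)=\frac1{\Gamma(2-p)}\int_0^\infty e^{-sx}s^{1-p}\,ds .$$
So, up to an affine function, $\psi$ is a positive mixture of the functions $e^{-sx}-e^{-s}+se^{-s}(x-1)$. Using (12), we conclude that
$$\int\psi(g^\theta+t)=\operatorname{Tr}\psi(A+tB)\le\sum_{i,j}w_{ij}\,\psi(\rho_i^\theta+t\sigma_j^\theta)=\mathbb E\,\psi(R^\theta+t).$$

Let $\phi_t(x)$ be $-\psi(x^\theta+t)$ minus its tangent line at $x=1$. Since $\int g=\mathbb ER=1$, we have $\mathbb E\phi_t(R)\le\int\phi_t(g)$. Direct differentiation gives
$$\phi_t''(x)=\theta^2\,t\,x^{-\theta-1}(1+tx^{-\theta})^{p-2}>0 .$$
The substitution $t=x^\theta s$ then yields
$$\int_0^\infty t^{(\gamma-1)p-1}\phi_t''(x)\,dt=x^{\gamma-2}\cdot\theta^2\int_0^\infty s^{(\gamma-1)p}(1+s)^{p-2}\,ds .$$
The last integral converges exactly when $1-\theta<\gamma<\theta$. For such $\gamma>0$, Taylor's formula and Tonelli's theorem show that $f_\gamma$ is a positive mixture of the $\phi_t$. Hence $\mathbb Ef_\gamma(R)\le\int f_\gamma(g)$, which is the claim. ∎

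**Lemma 10.** *Let $0<\alpha<\infty$ and $\alpha\ne1$. There is an admissible profile $g$ with*
$$\tilde D_\alpha(\rho\|\sigma)=D_\alpha(g),\qquad \tilde D_\infty(\rho\|\sigma)=D_\infty(g),\qquad \tilde D_\beta(\rho\|\sigma)\ge D_\beta(g)\quad(\beta>\alpha).$$

*Proof of Lemma 10.* Put $A_\gamma=\sigma^{\frac{1-\gamma}{2\gamma}}\rho\,\sigma^{\frac{1-\gamma}{2\gamma}}$. Apply Lemma 7 with $p=\alpha$, $A=A_\alpha$ and $B=\sigma^{1/\alpha}$, and take $g=h$. Then $\int g=\operatorname{Tr}\rho=1$ and $\int g^\alpha=\operatorname{Tr}A_\alpha^\alpha$. By (12),
$$\sup g=\|B^{-1/2}AB^{-1/2}\|=\|\sigma^{-1/2}\rho\,\sigma^{-1/2}\|=e^{\tilde D_\infty},$$
where the last equality is from [12].

For the inequality, we may assume that $\beta$ is finite and different from $1$. We have
$$\operatorname{Tr}(A-tB)_+^\alpha=t^\alpha\int_0^\infty\alpha s^{\alpha-1}\,n_+\big(A-t(B+sI)\big)\,ds\qquad(t>0).$$
Multiply by $t^{\beta-\alpha-1}$ and integrate over $t>0$. By (12) and the beta integral,
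$$\int g^\beta=c\int_0^\infty s^{\alpha-1}\operatorname{Tr}\big((B+sI)^{-1/2}A(B+sI)^{-1/2}\big)^\beta ds,$$
where $c^{-1}=\int_0^\infty s^{\alpha-1}(1+s)^{-\beta}ds$.

The matrix in parentheses is $K_s^{1/2}A_\beta K_s^{1/2}$ with $K_s=B^{1-\alpha/\beta}(B+sI)^{-1}$, and
$$c\int_0^\infty s^{\alpha-1}K_s^\beta\,ds=I .$$
The Araki–Lieb–Thirring inequality [22] states that $\operatorname{Tr}(K^{1/2}XK^{1/2})^\beta\le\operatorname{Tr}K^\beta X^\beta$ for $K,X\ge0$ and $\beta\ge1$, with the reverse inequality for $0<\beta\le1$. Hence $\int g^\beta\le\operatorname{Tr}A_\beta^\beta$ if $\beta>1$, and the reverse holds if $\beta<1$. In both cases $D_\beta(g)\le\tilde D_\beta$. ∎

The counterpart of Lemma 9 at $\theta=1$ is due to Beigi, Hirche and Tomamichel [23]. The counterpart of the inequality in Lemma 10 at $\alpha=1$ is due to Liu, Hirche and Cheng [24], and our proof extends their trace formula. Combining Lemmas 5 and 8–10 gives the main theorem.

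**Theorem 2.** *Let $0<\alpha<\beta\le\infty$. For states $\rho$ and $\sigma\prec\mathbf q$, consider the inequalities*
$$\mathbb D_\beta(\rho\|\sigma)\ge W\big(\mathbb D_\alpha(\rho\|\sigma)\big),\tag{L}$$
$$\mathbb D_\beta(\rho\|\sigma)\le V\big(\mathbb D_\alpha(\rho\|\sigma)\big).\tag{U}$$

*(i) The geometric, log-Euclidean and hockey-stick divergences satisfy (L) and (U).*

*(ii) The Petz divergence satisfies (L) if $\alpha+\beta\ge1$, and (U) if $\alpha+\beta\le1$.*

*(iii) The sandwiched divergence satisfies (L). It satisfies (U) if $\beta=\infty$.*

*(iv) Let $\mathbf q$ be nonuniform, and let $\sigma$ have spectrum $\mathbf q$. In every case not covered by (ii) and (iii), the corresponding Petz or sandwiched inequality fails for states $\rho$ arbitrarily close to $\sigma$.*

*(v) Let $\sigma$ have spectrum $\mathbf q$, and prescribe $\mathbb D_\alpha=d\in[0,-\ln\lambda]$. A state commuting with $\sigma$ gives equality in (U). If $d$ lies in a gap, the same is true of (L). Otherwise, equality in (L) is attained by a commuting pair with some reference $\sigma'\prec\mathbf q$, and for the geometric divergence also with $\sigma$ itself.*

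*Proof of Theorem 2.* In all cases $\mathbb D_\alpha\in[0,-\ln\lambda]$, by Lemmas 8 and 10 and the bound $R\le1/\lambda$. Part (i) follows from Lemmas 5 and 8.

For (ii), suppose that $\alpha+\beta\le1$, and apply Lemma 9 with $\theta=1-\alpha$. Then
$$\bar D_\beta\le D_\beta(g)\le V(D_\alpha(g))=V(\bar D_\alpha).$$
Suppose that $\alpha+\beta\ge1$ and $\beta\notin\{1,\infty\}$, and apply Lemma 9 with $\theta=\beta$. Since $W$ is increasing,
$$\bar D_\beta=D_\beta(g)\ge W(D_\alpha(g))\ge W(\bar D_\alpha).$$
By Lemma 1, we may let $\beta\downarrow1$ or $\beta\uparrow\infty$.

Part (iii) follows from Lemmas 5 and 10 when $\alpha\ne1$, and by Lemma 1 when $\alpha=1$.

For (iv), note that $d_\gamma(a,1,t)=\frac\gamma2(\frac1a-1)t^2+O(t^3)$ for finite $\gamma$. Near zero, $W=\Phi_{1-\lambda,1}$. Hence, for finite $\beta$,
$$\lim_{d\downarrow0}\frac{V(d)}d=\lim_{d\downarrow0}\frac{W(d)}d=\frac\beta\alpha .\tag{15}$$
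Choose eigenvalues $x>y$ of $\sigma$. Obtain $\rho_\varepsilon$ from $\sigma$ by rotating the two eigenvectors through an angle whose squared sine is $\varepsilon$. Put $\tau=\frac12\ln(x/y)$ and $S(z)=(\sinh z)/z$. The function $\ln S$ is even and strictly convex. The following expansions are instances of known Fisher information formulas; see [25].

For the Petz divergence, $Q_\gamma=1-\varepsilon(x^\gamma-y^\gamma)(x^{1-\gamma}-y^{1-\gamma})$. Thus
$$\frac{\bar D_\gamma}\gamma=4\varepsilon\tau^2\sqrt{xy}\;S(\gamma\tau)\,S((1-\gamma)\tau)+O(\varepsilon^2).\tag{16}$$
The coefficient of $\varepsilon$ increases strictly with $|\gamma-\frac12|$. So $\lim_{\varepsilon\to0}\bar D_\beta/\bar D_\alpha$ exceeds $\beta/\alpha$ if $\alpha+\beta>1$, and is below $\beta/\alpha$ if $\alpha+\beta<1$. By (15), these contradict (U) and (L), respectively. For $\beta=\infty$, (U) fails because $\bar D_\infty=\ln(x/y)$ for all small $\varepsilon>0$, while $\bar D_\alpha\to0$.

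For the sandwiched divergence, the rotated $2\times2$ block of $A_\gamma$ has determinant $(xy)^{1/\gamma}$ and trace
$$x^{1/\gamma}+y^{1/\gamma}-\varepsilon(x-y)\big(x^{1/\gamma-1}-y^{1/\gamma-1}\big).$$
Its eigenvalues are therefore $x^{1/\gamma}e^{-\delta}$ and $y^{1/\gamma}e^{\delta}$, where
$$\delta=\varepsilon(x-y)\frac{x^{1/\gamma-1}-y^{1/\gamma-1}}{x^{1/\gamma}-y^{1/\gamma}}+O(\varepsilon^2).$$
Thus $Q_\gamma=1-\gamma\delta(x-y)+O(\varepsilon^2)$, and
$$\frac{\tilde D_\gamma}\gamma=\varepsilon\,\frac{(x-y)^2}{\sqrt{xy}}\,\frac{S(\tau/\gamma-\tau)}{S(\tau/\gamma)}+O(\varepsilon^2).\tag{17}$$
The coefficient increases strictly with $\gamma$, so (U) fails for every finite $\beta$. Both (16) and (17) also hold at $\gamma=1$, where the divergence is exactly $\varepsilon(x-y)\ln(x/y)$.

For (v), work in an eigenbasis of $\sigma$. Mixtures of $\mathbf q$ and $\mathbf q_{\{1\}}$ attain $V$. In the $k$th gap, the two terms of (2) are attained by the mixtures
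$$t\,\mathbf q_S+(1-t)\,\mathbf q_{S\cup\{1\}},\qquad S=\{n-k+1,\dots,n\}\ \text{ or }\ S=\{2,\dots,k+1\}.\tag{18}$$
Outside the gaps, $L_k\le e^{-d}\le U_k$ for some $k$. The projections of rank $k$ form a connected set, so one of them satisfies $\operatorname{Tr}P\sigma=e^{-d}$. Take $\rho=e^dP\sigma P$ and
$$\sigma'=P\sigma P+(I-P)\sigma(I-P)\prec\mathbf q .$$
This commuting pair has divergence $d$ at every order. The pair $(e^d\sigma^{1/2}P\sigma^{1/2},\sigma)$ has geometric divergence $d$ at every order. ∎

**Remark 2.** For the geometric divergence, $W$ and $V$ are the exact minimum and maximum for each fixed $\sigma$ with spectrum $\mathbf q$. The quantum minimum is thus given by the explicit formula (2), although the classical minimum in Theorem 1 is NP-hard. For the other four divergences, we do not claim that $W$ is attained with a fixed $\sigma$ outside the gaps.

## IV. Quantum Hypothesis Testing

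Consider testing many copies of $\rho$ against copies of $\sigma$, with the error of the second kind decaying at rate $r>0$. The Hoeffding exponent [26], [27] and the strong converse exponent [28] are
$$E_{\rm H}(r,\rho)=\sup_{0<\gamma<1}\frac{1-\gamma}\gamma\big(\bar D_\gamma(\rho\|\sigma)-r\big),\qquad E_{\rm sc}(r,\rho)=\sup_{\gamma>1}\frac{\gamma-1}\gamma\big(r-\tilde D_\gamma(\rho\|\sigma)\big).$$
Both families reduce at order one to the relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. When it is fixed in a gap, two commuting states suffice to maximize both exponents.

**Theorem 3.** *Let $\sigma$ have spectrum $\mathbf q$, and let $d$ lie in the $k$th gap. Let $\omega_1,\omega_2$ be the states (18), diagonal in an eigenbasis of $\sigma$, with $D(\omega_i\|\sigma)=d$. Then, for every $r>0$ and $E\in\{E_{\rm H},E_{\rm sc}\}$,*
$$\max_{\rho:\,D(\rho\|\sigma)=d}E(r,\rho)=\max\{E(r,\omega_1),\,E(r,\omega_2)\}.$$

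*Proof of Theorem 3.* For $\gamma>1$, Theorem 2(iii) with orders $(1,\gamma)$ gives
$$\tilde D_\gamma(\rho\|\sigma)\ge\min_i D_\gamma(\omega_i\|\sigma).$$
For $\gamma<1$, Theorem 2(ii) with orders $(\gamma,1)$ gives $\bar D_\gamma(\rho\|\sigma)\le W^{-1}(d)$. Since $W$ maps the gap onto itself, (2) shows that $W^{-1}(d)=D_\gamma(\omega_i\|\sigma)$ for some $i$. Hence
$$\bar D_\gamma(\rho\|\sigma)\le\max_iD_\gamma(\omega_i\|\sigma).$$
Substitute these bounds and interchange the supremum over $\gamma$ with the maximum over $i$. Equality holds because both $\omega_i$ are feasible. ∎

For $0<d<-\ln(1-\lambda)$, we have $\omega_1=\omega_2$, so a single state maximizes both exponents at every rate.

## V. Conclusion

Theorem 1 extended the sharp bounds between two Rényi entropies to the exact joint range of two Rényi divergences from any full-support distribution on a finite set. Theorem 2 determined, for five quantum Rényi divergences and all pairs of positive orders, when the spectral bounds $W$ and $V$ hold against noncommuting states. For the Petz divergence and a nonuniform spectrum, the two bounds exchange validity on the line $\alpha+\beta=1$, where both hold. Theorem 3 applied the lower bound to error exponents in the gaps. The optimal curves in the cases of Theorem 2(iv) are not determined here.
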